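# Robust H∞ Performance of String-Stable Mixed Traffic under Time-Varying Uncertainty: A Doubly Exponentially Small Growth Rate That Quadratic Certificates Miss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linearized traffic on a ring-road or an open-road, with one connected and automated vehicle (CAV) and $n-1$ human-driven vehicles (HDVs). The HDVs share a strictly string-stable nominal model, and their coefficients may vary in time within a small distance $\varepsilon$ of the nominal values. We ask how fast the optimal robust disturbance gain grows with $n$. The best level that a linear controller and a common Lyapunov matrix can certify grows exponentially, at a rate of order $\varepsilon^2$ per vehicle. The true rate is at most $\exp(-\exp(c/\sqrt\varepsilon))$. This bound is optimal up to the constant $c$ when the nominal impulse response changes sign: the rate is then at least $\exp(-\exp(C/\sqrt\varepsilon))$ for every controller, even one that knows the uncertainty and the disturbance in advance.

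## I. Introduction

Human drivers are never known exactly, so the controller of a CAV must tolerate errors in their models. Mousavi, Bahrami and Kouvelas [1] propose a robust $H_\infty$ output-feedback design for this purpose, and test it on uncertain HDVs with a common nominal model. Their design seeks one Lyapunov matrix for all parameter values. Such a certificate also covers parameters that change in time. This paper determines how much these certificates lose in a long platoon of string-stable drivers, and how far any other method could improve on them.

### A. Literature Review

One CAV can stabilize a ring of HDVs [1], [2], but string-unstable drivers amplify perturbations exponentially along the platoon [3]. Other impossibility results concern restricted spacing policies and communication ranges [4]–[6]. For heterogeneous drivers with constant parameters, $L_2$ and $L_\infty$ string stability are analyzed in [7]. In that setting, strict string stability survives small parameter errors.

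Time-varying errors are harder, because the gain between consecutive vehicles equals one at zero frequency. A small-gain argument therefore gives only an exponential bound. Positivity, which is used for cruise control in [8], avoids this loss but requires a nonnegative impulse response. Powers of one fixed sign-changing kernel are well understood [9], [10]. We need products of different, time-dependent kernels, and we know of no earlier determination of their growth rate in this model.

Common quadratic Lyapunov functions are known to be conservative in general [11]. Our comparison of real and complex uncertainty follows ideas in [12], [13]. We also use Cramér's exponential tilting and the weighted estimates for travelling fronts of [14], [15].

### B. Contributions

For the linearized model, with a common strictly string-stable nominal driver and sufficiently small $\varepsilon$, we prove the following.

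- The best quadratically certified level lies between $c\varepsilon e^{c\varepsilon^2n}$ and $C\varepsilon^{-2}e^{C\varepsilon^2n}$.
- A fixed controller keeps the true gain below $Cn^{3/2}$ for all $n\le\exp(\exp(c/\sqrt\varepsilon))$. The proof rests on an approximate maximum principle for arbitrary measurable parameter variations.
- If the nominal impulse response changes sign, the optimal growth rate $\lambda$ is positive and satisfies $\log\log(1/\lambda)=\Theta(\varepsilon^{-1/2})$. Slow variation of one coefficient per driver suffices for the lower bound.

### C. Outline

Section II states the model and the problems. Section III treats quadratic certificates, and Section IV treats the true gain. Section V gives an example and Section VI concludes. The longest proof is in the Appendix.

## II. Preliminaries

We write $\partial=d/dt$ and $\mathrm j=\sqrt{-1}$. The norm of $L_q(\mathbb R)$ is $\|\cdot\|_q$, and $\|\cdot\|_{q\to q'}$ is the induced norm. Positive constants $c,C$ may change from line to line. They depend only on the nominal parameters and the performance weights. Throughout, $n\ge3$, and $\varepsilon>0$ is sufficiently small in terms of the same data.

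### A. Modeling an Uncertain Mixed Traffic System

Let $s_i$ and $v_i$ be the spacing and velocity errors. The HDVs, $i=2,\dots,n$, obey

$$
\begin{aligned}
\dot s_i&=v_{i-1}-v_i,\\
\dot v_i&=(\beta_1+b_{i1})s_i-(\beta_2+b_{i2})v_i+(\beta_3+b_{i3})v_{i-1}+d_i .
\end{aligned}\tag{1}
$$

Here $\beta_1,\beta_2,\beta_3>0$, and the $b_{il}(t)$ are measurable with $|b_{il}|\le\varepsilon$. As in [1], the CAV satisfies $\dot s_1=v_n-v_1$, $\dot v_1=u+d_1$ on a ring-road, and $\dot s_1=u_1-v_1$, $\dot v_1=u_2+d_1$ on an open-road. The output $z$ lists all $s_i$, $v_i$ and inputs, with fixed positive weights. The initial state is zero.

Define

$$
D(\zeta)=\zeta^2+\beta_2\zeta+\beta_1,\qquad N(\zeta)=\beta_3\zeta+\beta_1,\qquad T=N/D,
$$

$$
\tau=\frac{\beta_2-\beta_3}{\beta_1},\qquad \Delta=\frac{\beta_2^2-\beta_3^2-2\beta_1}{2\beta_1}.
$$

Then

$$
|T(\mathrm j\omega)|^{-2}=1+\frac{2\beta_1\Delta\omega^2+\omega^4}{\beta_1^2+\beta_3^2\omega^2}.\tag{2}
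$$

We always assume strict string stability:

**(A1)** $\Delta>0$.

Theorem 3 also requires:

**(A2)** $D$ has no root in $[-\beta_1/\beta_3,0]$.

Condition (A2) says exactly that the impulse response of $T$ changes sign. If it fails, $T$ is a product of two first-order factors with nonnegative impulse responses. If it holds, the poles are nonreal or both lie to the left of the zero.

**Problem 1.** A level $\gamma$ is *quadratically certified* if there are a linear time-invariant controller, of any finite order and with any measurements, and a matrix $X\succeq0$ such that

$$
2\xi^TX(\bar A_b\xi+\bar Bd)+|z|^2\le\gamma^2|d|^2 .\tag{3}
$$

Here $\dot\xi=\bar A_b\xi+\bar Bd$ is the closed loop. The inequality must hold for all admissible constant $b$, all $d$, and all $\xi$ (with $\sum_i s_i=0$ on the ring). Estimate the infimum $\gamma_n^Q(\varepsilon)$ of these levels.

The design of [1, Theorem 3] is derived as a sufficient condition for (3).

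**Problem 2.** Estimate

$$
\gamma_n(\varepsilon)=\inf_{\text{controllers}}\ \sup_{b,\ d\ne0}\frac{\|z\|_2}{\|d\|_2},
$$

where a controller is any rule that assigns an input signal to each pair $(b,d)$.

All our upper bounds use one causal controller $K_0$, of the form allowed in [1]:

$$
\dot y_1=v_1,\qquad \dot u=-3u-3v_1-y_1 .
$$

On the open-road this defines $u_2$, and we add $\dot u_1=-2u_1-s_1$. The CAV and $K_0$, excluding $s_1$ on the ring, form a fixed stable system driven by $d_1$. In particular, $(\partial+1)^3y_1=(\partial+3)d_1$.

Set $y_i=y_1-s_2-\dots-s_i$ and $w_i=\beta_1y_i+\beta_3v_i$. Then $\dot y_i=v_i$, and on the ring $s_1=y_n-y_1$.

### B. Propagation Operators

We identify transfer functions with causal operators on the real line, so $w_i=Ny_i$. Let $p_0$ be the distance from the roots of $DN$ to the imaginary axis, and fix $p\in(0,p_0)$. Call a positive weight *moderate* if its logarithm is $p$-Lipschitz.

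By Young's inequality, $D^{-1}$, $\partial D^{-1}$, $N^{-1}$ and $\partial N^{-1}$ are uniformly bounded on all moderately weighted $L_q$ spaces. Also, $T$ is bounded from weighted $L_q$ to weighted $L_{q'}$ for $q\le q'$. Equation (1) and a Neumann series give

$$
\begin{aligned}
w_i&=M_iw_{i-1}+T(I+O(\varepsilon))d_i,\\
M_i&=T\big(I+(b_{i1}+b_{i2}\partial)D^{-1}\big)^{-1}\big(I+(b_{i1}+b_{i3}\partial)N^{-1}\big)=T(I+O(\varepsilon))
\end{aligned}\tag{4}
$$

on each of these spaces. Constants are preserved: $M_i1=1$.

Put $\Lambda(\sigma)=\log T(-\sigma)$ for $|\sigma|<p_0$. Then $\Lambda(0)=0$, $\Lambda'(0)=\tau$ and $\Lambda''(0)=2\Delta/\beta_1$.

**Fact 1.** There is $\sigma_*\in(0,p)$ such that, for $|\sigma|\le\sigma_*$,

$$
\Lambda''(\sigma)\ge c,\qquad |T(\mathrm j\omega-\sigma)|\le e^{\Lambda(\sigma)}(1+c\omega^2)^{-1/2}.
$$

Indeed, $T(\zeta-\sigma)/T(-\sigma)$ has the same form as $T$, with parameters continuous in $\sigma$. So (2) and (A1) apply to it for small $\sigma$.

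## III. Performance Limits: With a Common Lyapunov Matrix

**Theorem 1.** Under (A1), on either road,

$$
c\,\varepsilon\, e^{c\varepsilon^2n}\le\gamma_n^Q(\varepsilon)\le C\varepsilon^{-2}e^{C\varepsilon^2n}.
$$

*Proof:* We begin with the lower bound. Suppose that (3) holds. Let $\mathcal Q(\xi,d)$ be its left side minus its right side at $b=0$, and let $h_i$ be the $v_i$-component of $X\xi$. Maximizing over $b_{i2}=\pm\varepsilon$ gives

$$
\mathcal Q+2\varepsilon\sum_{i\ge2}|h_i||v_i|\le0 .
$$

For complex $(\xi,d)$, apply this to $\mathrm{Re}(e^{\mathrm j\phi}(\xi,d))$ and average over $\phi$. The mean of $|\cos\phi\cos(\phi+\phi')|$ is at least $1/\pi$. Hence the Hermitian version of (3) holds for all complex $b_{i2}$ of modulus at most $2\varepsilon/\pi$, with $b_{i1}=b_{i3}=0$.

Let $k=\lceil n/2\rceil$ and $\eta=\varepsilon/2$. Take $b_{i2}=\mathrm j\eta$ for $i>k$, and zero otherwise. At $\omega=\eta/(2\Delta)$,

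$$
|D(\mathrm j\omega)-\eta\omega|^2-|N(\mathrm j\omega)|^2=-\frac{\beta_1\eta^2}{2\Delta}+O(\eta^4).
$$

Thus each vehicle $i>k$ has gain at least $e^{c\varepsilon^2}$, whereas $|T(\mathrm j\omega)|\le e^{-c\varepsilon^2}$. Move $\omega$ slightly, if necessary, so that $\mathrm j\omega$ is not a closed-loop eigenvalue.

The harmonic response to a unit disturbance at vehicle $k$ respects the ring constraint. It satisfies $|z|\le\gamma$ and

$$
v_k=T(\mathrm j\omega)^{k-1}v_1+\mathrm j\omega/D(\mathrm j\omega).
$$

So either $|T(\mathrm j\omega)^{k-1}v_1|\ge c\varepsilon$ or $|v_k|\ge c\varepsilon$. Accordingly, $|v_1|$ or $|v_n|$ is at least $c\varepsilon e^{c\varepsilon^2n}$.

For the upper bound, use $K_0$. The form

$$
U_i=\beta_2v_i^2+2\beta_1y_iv_i+\beta_1(\beta_2-\beta_3)y_i^2
$$

is positive definite by (A1). Put $\mathcal E_1=v_1^2$. For $i\ge2$, put $\mathcal E_i=\dot v_i^2+2\beta_1\Delta v_i^2$ and $e_i=b_{i1}s_i-b_{i2}v_i+b_{i3}v_{i-1}$. Expanding $(Dy_i)^2$ gives

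$$
\dot U_i+\mathcal E_i+w_i^2=(w_{i-1}+e_i+d_i)^2 .
$$

Solving (1) for $s_i$ shows that $e_i^2\le C_1\varepsilon^2(\mathcal E_i+\mathcal E_{i-1}+d_i^2)$. With $\alpha=8C_1\varepsilon^2$, Young's inequality yields

$$
\dot U_i+\tfrac12\mathcal E_i+w_i^2\le(1+\alpha)w_{i-1}^2+\tfrac12\mathcal E_{i-1}+C\varepsilon^{-2}d_i^2 .
$$

Hence $U=\sum_{i\ge2}(1+2\alpha)^{n-i}U_i$ satisfies

$$
\dot U+\alpha\sum_{i\ge2}(w_i^2+\mathcal E_i)\le(1+2\alpha)^n\big(w_1^2+\mathcal E_1+C\varepsilon^{-2}|d|^2\big).
$$

Multiply by $C/\alpha$ and add a suitable multiple of a quadratic Lyapunov function for the stable CAV subsystem. This gives (3) with $\gamma^2\le C\varepsilon^{-4}(1+2\alpha)^n$. ∎

## IV. Performance Limits: Without a Common Lyapunov Matrix

### A. An Approximate Maximum Principle

Let $P$ be any product of $m$ operators of the form $M_i$, and let $K(t,t')$ be its kernel. Kernel inequalities are understood almost everywhere. Define the convex function

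$$
J(\xi)=\max_{|\sigma|\le\sigma_*}\big(\sigma\xi-\Lambda(\sigma)\big).
$$

Choose $\rho>0$ such that $[\tau-2\rho,\tau+2\rho]\subset\Lambda'((-\sigma_*,\sigma_*))$. On this interval $c\le J''\le C$, and $J(\tau)=J'(\tau)=0$.

**Lemma 1.** With $\xi=(t-t')/m$,

$$
|K(t,t')|\le Cm^{-1/2}e^{-mJ(\xi)+C\varepsilon m}.\tag{5}
$$

Moreover, there is $c_0>0$ such that, for $m=m_0:=\lfloor c_0/\varepsilon\rfloor$ and $|\xi-\tau|\le\rho$,

$$
K(t,t')\ge cm^{-1/2}e^{-mJ(\xi)}.\tag{6}
$$

*Proof:* For $|\sigma|\le\sigma_*$, replace each factor $M$ by $M_\sigma=e^{-\Lambda(\sigma)}e^{\sigma t}Me^{-\sigma t}$, and call the product $P_\sigma$. Fact 1 and Plancherel's theorem give

$$
\|T_\sigma\|_{2\to2}\le1,\qquad \|T_\sigma^k\|_{1\to2}+\|T_\sigma^k\|_{2\to\infty}\le Ck^{-1/4}.
$$

By (4), $M_\sigma-T_\sigma$ is $O(\varepsilon)$ in all three norms. Telescoping, once in each order, gives

$$
\|P_\sigma-T_\sigma^m\|_{1\to2}+\|P_\sigma-T_\sigma^m\|_{2\to\infty}\le C\varepsilon m^{3/4}e^{C\varepsilon m}.
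$$

Splitting the product into two nearly equal parts, we obtain

$$
\|T_\sigma^m\|_{1\to\infty}\le Cm^{-1/2},\qquad
\|P_\sigma-T_\sigma^m\|_{1\to\infty}\le C\varepsilon m^{1/2}e^{C\varepsilon m}.\tag{7}
$$

For $m=1$ these bounds are immediate from (4). The kernel of $P_\sigma$ is $e^{m(\sigma\xi-\Lambda(\sigma))}K$, so optimizing over $\sigma$ proves (5).

Next choose $\sigma$ with $\Lambda'(\sigma)=\xi$. At lag $m\xi$, the kernel of $T_\sigma^m$ equals

$$
\frac1{2\pi}\int\big(e^{-\Lambda(\sigma)+\mathrm j\omega\xi}\,T(\mathrm j\omega-\sigma)\big)^m d\omega
=\frac{1+o(1)}{\sqrt{2\pi m\Lambda''(\sigma)}}
$$

as $m\to\infty$, uniformly in $\sigma$. This follows by rescaling $\omega$ by $\sqrt m$ and using Fact 1 for dominated convergence. For small $c_0$, the error in (7) at $m=m_0$ is less than half of this value. ∎

The next lemma keeps the central part of the kernel positive through $c/\sqrt\varepsilon$ doublings of the length.

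**Lemma 2.** For every $m$, $\|P\|_{\infty\to\infty}\le Ce^{\lambda_+m}$, where $\lambda_+=\exp(-\exp(c/\sqrt\varepsilon))$.

*Proof:* Put $m_k=2^km_0$ and $\rho_k=\rho-kA_2/\sqrt{m_0}$. The large constants $A_1$ and $A_2$ will be chosen in that order. By (5), all products of length $m_k$ satisfy

$$
|K|\le m_k^{-1/2}e^{-m_kJ(\xi)+A_12^k}.\tag{8}
$$

We claim that, as long as $\rho_k\ge\rho/2$, they also satisfy

$$
K\ge m_k^{-1/2}e^{-m_kJ(\xi)-A_1(2^{k+1}-1)}\qquad\text{for }|\xi-\tau|\le\rho_k.\tag{9}
$$

For $k=0$ this follows from (6). For the induction step, let $m=m_k$ and $|\xi-\tau|\le\rho_{k+1}$. Write a kernel of length $2m$ as the composition of two kernels of length $m$, with lags $m\xi\pm\sqrt m\,r$. Both satisfy (9) when $|r|\le r_k:=A_22^{k/2}$.

The function

$$
g(r)=m\big[J(\xi+r/\sqrt m)+J(\xi-r/\sqrt m)-2J(\xi)\big]
$$

is even and convex, with $cr^2\le g(r)\le Cr^2$ for $|r|\le r_k$. Hence $g(r)\ge cr_k|r|$ for $|r|\ge r_k$. Use (9) on $|r|\le1$, positivity on $1<|r|\le r_k$, and (8) elsewhere. This gives

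$$
\sqrt m\,e^{2mJ(\xi)}K\ \ge\ ce^{A_1}e^{-A_1(2^{k+2}-1)}-Ce^{A_12^{k+1}-cA_2^22^k}.
$$

Choose $A_1$ so that $ce^{A_1}\ge2$. Then choose $A_2$ so that the last term is at most $e^{-A_1(2^{k+2}-1)}$ for every $k$. This proves (9) for all $k\le k_*:=\lfloor\rho\sqrt{m_0}/(2A_2)\rfloor$.

At these lengths, $K$ can be negative only where $|\xi-\tau|\ge\rho/2$, and there $J(\xi)\ge c|\xi-\tau|$. Since $A_12^k=O(\varepsilon m_k)$, (8) bounds the negative mass of each row by $e^{-cm_k}$. Each row integrates to one, because $P1=1$. Therefore

$$
\|P\|_{\infty\to\infty}\le1+2e^{-cm_k}\qquad(m=m_k,\ k\le k_*).
$$

Split a general product into blocks of length $m_{k_*}$, at most one block of each smaller length $m_k$, and a remainder shorter than $m_0$. The remainder has norm at most $C$, by integrating (5). The smaller blocks contribute a convergent product. Finally, $m_{k_*}\ge e^{c/\sqrt\varepsilon}$. ∎

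**Theorem 2.** Under (A1), on either road, the controller $K_0$ guarantees

$$
\gamma_n(\varepsilon)\le Cn^{3/2}\exp\!\big(n\exp(-\exp(c/\sqrt\varepsilon))\big).
$$

*Proof:* Consider the kernel of the map from any $d_l$ to any $w_i$. By (4), the equation for $y_1$, and Lemma 2, its supremum and its absolute row integrals are at most $Ce^{\lambda_+n}$. The weighted bounds of Section II-B show that the kernel is also at most $C^ne^{-c|t-t'|}$ in modulus. So its absolute column integrals are at most $Cne^{\lambda_+n}$.

Schur's test bounds its $L_2$ gain by $C\sqrt n\,e^{\lambda_+n}$. Combining all vehicles costs another factor $n$. Since $y_i=N^{-1}w_i$ and $v_i=\partial N^{-1}w_i$, we have $\|z\|_2\le C(\|w\|_2+\|d_1\|_2)$. ∎

**Remark 1.** At $n=\lceil\varepsilon^{-3}\rceil$, every quadratically certified level exceeds $e^{c/\varepsilon}$, while the true optimum is $O(\varepsilon^{-9/2})$. Refining the uncertainty description or the multipliers in [1] cannot close this gap.

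### B. A Matching Lower Bound

**Theorem 3.** Under (A1) and (A2), on either road, there is $n(\varepsilon)$ such that

$$
\gamma_n(\varepsilon)\ge\exp\!\big(n\exp(-\exp(C/\sqrt\varepsilon))\big)\qquad\text{for all }n\ge n(\varepsilon).
$$

For each such $n$, one pair $(b,d)$ proves this for all controllers. It has $b_{i1}=b_{i3}=0$ and $|b_{i2}|,|\dot b_{i2}|\le\varepsilon$.

*Proof:* The proof is given in the Appendix.

**Remark 2.** Condition (A2) cannot be dropped. Suppose that $D(-\nu)<0$ for some $\nu\in(0,\beta_1/\beta_3)$. In the coordinates $(y_i,\ y_i+v_i/\nu)$, system (1) has zero row sums. Its off-diagonal coefficients are small perturbations of the positive numbers $\nu$, $-D(-\nu)/\nu$, $N(-\nu)/\nu$ and $\beta_3$. The ordinary maximum principle then gives Lemma 2 with $\lambda_+=0$, so $\gamma_n(\varepsilon)\le Cn^{3/2}$ for all $n$. This covers every failure of (A2) except a double pole or a cancellation of the slowest pole.

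## V. An Example

The nominal optimal velocity model of [1, Section VI], linearized at velocity $v^*$, has

$$
\beta_1=\frac{\pi}{50}\sqrt{v^*(30-v^*)},\qquad \beta_2=1.5,\qquad \beta_3=0.9 .
$$

Here (A1) means $\beta_1<0.72$, and (A2) means $\beta_1>0.54$. Both hold at $v^*=26$ m/s, where $\beta_1\approx0.64$. For small $\varepsilon$, the growth rates per vehicle at this velocity are as follows.

| Quantity | Growth rate |
|---|---|
| True optimum, constant uncertainty | $0$ |
| True optimum, time-varying uncertainty | $\exp(-\exp(\Theta(\varepsilon^{-1/2})))$ |
| Best quadratic certificate | $\Theta(\varepsilon^2)$ |

The first row holds because (2) applies to each perturbed driver. The velocities of 14–16 m/s simulated in [1] are string unstable and lie outside our assumptions.

## VI. Conclusion

For linearized, strictly string-stable traffic with small time-varying uncertainty, quadratic certificates deteriorate exponentially on a scale of $\varepsilon^{-2}$ vehicles. The true gain stays polynomial for a doubly exponential number of vehicles. When the nominal impulse response changes sign, it eventually grows exponentially under every controller, and the exponent $1/2$ in Theorems 2 and 3 is sharp. We have not determined the constants in these theorems, or a numerical range of validity for $\varepsilon$.

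## Appendix

The proof of Theorem 3 has three stages. Lemmas 3–5 make a monotone front overshoot slightly. Lemmas 6 and 7 restore the shape of the front while keeping the gain in height. Finally, we show that the CAV cannot cancel the repetition of this cycle.

Only $\beta_2$ is perturbed. For a coefficient $b$ with $|b|,|\dot b|\le\varepsilon$, write

$$
M_b=T(I+b\,\partial D^{-1})^{-1},\qquad V_b=(I+\partial D^{-1}b)^{-1}T .
$$

Then $\partial N^{-1}M_b=V_b\,\partial N^{-1}$. If $(D+b\partial)g=Nf$, then

$$
M_bNf=Ng,\qquad V_b\dot f=\dot g.\tag{10}
$$

Let $S_xf(t)=f(t+x)$, $\check b(t)=b(-t)$ and $\langle f,g\rangle=\int f(t)g(-t)\,dt$. Shifts and convolutions are symmetric for this pairing, and the transpose of $M_b$ is $V_{\check b}$. Let $\mathcal P(m,x)$ be the set of products $S_xM_{b_m}\cdots M_{b_1}$. Since $S_xM_b=M_{S_xb}S_x$, both indices add under composition.

Define

$$
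\varrho(\sigma)=\log\sup_\omega|T(\mathrm j\omega-\sigma)|-\Lambda(\sigma).
$$

This function is continuous and vanishes on $[0,\sigma_*]$. By (A2), it tends to infinity as $\sigma\uparrow p_0$: either $T(-\sigma)\to0$, or the line approaches a nonreal pole. Take $p$ large enough that $\varrho>1$ somewhere in $(0,p)$. Let $\sigma_0$ be the first positive point with $\varrho(\sigma_0)=\varepsilon$.

Write $|f|_\sigma=\|e^{\sigma t}f\|_2$. For $P\in\mathcal P(m,x)$ and $0\le\sigma\le\sigma_0$, (4) gives

$$
e^{\sigma x-m\Lambda(\sigma)}|\langle Pf,g\rangle|\le e^{C\varepsilon m}|f|_\sigma|g|_\sigma.\tag{11}
$$

Set $\kappa=c_1\varepsilon$, where the constant $c_1\le1/p$ is small enough to make the $O(\kappa)$ coefficients below admissible. Put

$$
a(\sigma)=\tfrac14\sqrt{\kappa\sigma},\qquad \varphi_{\sigma,a}(t)=e^{-\sigma t}\operatorname{sech}(at),
$$

$$
[P;\varphi]_\sigma=e^{\sigma x-m\Lambda(\sigma)}\langle PN\varphi,-\dot\varphi\rangle .
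$$

A *witness of size $E$ for $(\sigma,a)$* is a product $P\in\mathcal P(m,x)$ with

$$
\varepsilon m\le E,\qquad \sqrt\varepsilon\,|x-m\Lambda'(\sigma)|\le E,\qquad [P;\varphi_{\sigma,a}]_\sigma\le-e^{-E}.
$$

### A. Creating an Overshoot

**Lemma 3.** There is a witness of size $\varepsilon^{-3}$ for $(\sigma_0,a(\sigma_0))$.

*Proof:* Let $\sigma=\sigma_0$, $a=a(\sigma_0)\ge c\sqrt\varepsilon$ and $m=\lceil\varepsilon^{-2}\rceil$. The function $q(x)=[S_xT^m;\varphi_{\sigma,a}]_\sigma$ has Fourier transform

$$
\hat q(\omega)=\Big(\frac{T(\mathrm j\omega-\sigma)}{T(-\sigma)}\Big)^mN(\mathrm j\omega-\sigma)(\sigma-\mathrm j\omega)\frac{\pi^2}{a^2}\operatorname{sech}^2\frac{\pi\omega}{2a}.
$$

In particular, $\hat q(0)\ge1$. The supremum defining $\varrho(\sigma)$ is attained at some $|\omega|\le C$. At that frequency,

$$
|\hat q(\omega)|\ge e^{\varepsilon m-C/a}\hat q(0)\ge5\hat q(0).
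$$

So the negative part of $q$ has mass at least $2$.

Estimating the pairing with the weights $e^{(\sigma\pm a/2)t}$ gives $|q(x)|\le C^ma^{-1}e^{-a|x|/2}$. The mass of $|q|$ outside $|x|\le\varepsilon^{-3}$ is therefore at most $1$. Hence $q(x)\le-\varepsilon^3/2$ at some point of this interval. ∎

**Lemma 4.** Let $\kappa/4\le\sigma\le\sigma_0$ and $a=a(\sigma)$. Suppose that

$$
0<\tilde\sigma\le\sigma_0,\qquad a/2\le\tilde a\le\sqrt\varepsilon,\qquad |\sigma-\tilde\sigma|<\tilde a/2 .
$$

A witness of size $E\ge\varepsilon^{-3}$ for $(\sigma,a)$ yields one of size $CE/\sigma^2$ for $(\tilde\sigma,\tilde a)$.

*Proof:* Write $\varphi=\varphi_{\sigma,a}$, $\psi=\varphi_{\sigma,a/4}$ and $\tilde\varphi=\varphi_{\tilde\sigma,\tilde a}$. We evaluate $\Lambda$ and $\Lambda'$ at $\sigma$ unless indicated. Note that $c\varepsilon\le a\le\sigma/2$.

*Step 1: replacing $\varphi$ by $\psi$.* Define

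$$
g_i(t)=(1-e^{-a^2i})\operatorname{sech}(at)+e^{-a^2i}\operatorname{sech}(at/4),\qquad
f_i(t)=e^{-\sigma t+i\Lambda}g_i(t-i\Lambda').
$$

For $0\le l\le3$ we have $|g_i^{(l)}|\le Ca^lg_i$ and $|(g_i-g_{i-1})^{(l)}|\le Ca^{l+2}g_i$. The symbol

$$
D(\zeta-\sigma)-e^{-\Lambda+\Lambda'\zeta}N(\zeta-\sigma)
$$

vanishes to second order at $\zeta=0$. By Taylor's formula, $e_i=Df_i-Nf_{i-1}$ therefore satisfies $|e_i|\le Ca^2f_i$ and $|\dot e_i|\le Ca^2\sigma f_i$.

Also $-\dot f_i\ge(\sigma-a)f_i\ge\sigma f_i/2$ and $|\ddot f_i|\le C\sigma^2f_i$. Hence $b_i=-e_i/\dot f_i$ satisfies $|b_i|,|\dot b_i|\le C\kappa$, with $C$ independent of $c_1$. It is admissible, and $(D+b_i\partial)f_i=Nf_{i-1}$.

Put

$$
P_1=S_{k\Lambda'}M_{b_k}\cdots M_{b_1},\qquad P_2=M_{\check b_1}\cdots M_{\check b_k}S_{k\Lambda'},\qquad \chi=\varphi+e^{-a^2k}(\psi-\varphi).
$$

By (10), $P_1$ maps $N\psi$ to $e^{k(\Lambda-\sigma\Lambda')}N\chi$. Likewise, the transpose of $P_2$ maps $\dot\psi$ to $e^{k(\Lambda-\sigma\Lambda')}\dot\chi$. For the given witness $P$, the product $P'=P_2PP_1$ thus satisfies $[P';\psi]_\sigma=[P;\chi]_\sigma$. By (11), this differs from $[P;\varphi]_\sigma$ by at most $Ca^{-1}e^{CE-a^2k}$.

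Take $k=\lceil CE/a^2\rceil$ with $C$ large. Then $P'\in\mathcal P(m',x')$ satisfies

$$
[P';\psi]_\sigma\le-\tfrac12e^{-E},\qquad \varepsilon m'\le CE/\sigma,\qquad x'-m'\Lambda'=x-m\Lambda'.
$$

*Step 2: replacing $\psi$ by $\tilde\varphi$.* The function $G(\zeta)=e^{-(\sigma-\tilde\sigma)\zeta}\operatorname{sech}(a\zeta/4)$ is analytic on the strip $|\mathrm{Im}\,\zeta|\le\pi/(2\tilde a)$, and is $O(e^{\tilde a|\mathrm{Re}\,\zeta|/2})$ there. Poisson's formula for the strip gives

$$
\psi=\int\mu(\xi)\,S_{-\xi}\tilde\varphi\,d\xi,\qquad
\mu(\xi)=\frac{\tilde a}{\pi}e^{-\tilde\sigma\xi}\,\mathrm{Re}\,G\Big(\xi+\frac{\mathrm j\pi}{2\tilde a}\Big).
$$

On the boundary of the strip,

$$
|\arg G|\le\big(|\sigma-\tilde\sigma|+a/4\big)\frac{\pi}{2\tilde a}<\frac\pi2,\qquad
|\operatorname{sech}(a\zeta/4)|\le\sqrt2\operatorname{sech}(a\xi/4).
$$

Hence $\nu(\xi):=\mu(\xi)e^{\sigma\xi}$ satisfies $0<\nu(\xi)\le\operatorname{sech}(a\xi/4)$.

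Let $q(\xi,\xi')=[S_{-\xi'}P'S_{-\xi};\tilde\varphi]_\sigma$. Bilinearity and (11) give

$$
\iint\nu(\xi)\nu(\xi')q(\xi,\xi')\,d\xi\,d\xi'\le-\tfrac12e^{-E},\qquad |q|\le e^{CE/\sigma}.
$$

For large $C'$, the region outside the square $|\xi|,|\xi'|\le C'E/(a\sigma)$ contributes at most $e^{-E}/4$ in modulus. Since $\int\nu\le4\pi/a$, some point of the square has $q\le-ca^2e^{-E}$.

The corresponding product has shift $\tilde x=x'-\xi-\xi'$, with $\sqrt\varepsilon|\tilde x-m'\Lambda'|\le CE/\sigma^{3/2}$. Replacing $\sigma$ by $\tilde\sigma$ changes this quantity by at most $C\varepsilon m'$. It changes the logarithm of the normalizing factor by at most $\sqrt\varepsilon|\tilde x-m'\Lambda'|+C\varepsilon m'$. All these quantities are at most $CE/\sigma^2$. ∎

Define a front and a normalized average by

$$
F(t)=\frac1{1+e^{\kappa t}},\qquad \tilde F=\frac{NF}{\beta_1},\qquad \ell(f)=\langle f,-\dot F\rangle .
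$$

Note that $\ell(1)=1$.

**Lemma 5.** There are an integer $Z\in[e^{1/\sqrt\varepsilon},e^{C/\sqrt\varepsilon}]$ and $P_0\in\mathcal P(m,x)$ such that $m,|x|\le Z$ and $\ell(P_0\tilde F)\le-e^{-Z}$.

*Proof:* Set $\sigma_{l+1}=\sigma_l-a(\sigma_l)/4$, and stop at the first index $H$ with $\sigma_H\le\kappa/2$. Each step has $\sigma_{l+1}\ge7\sigma_l/8$, so $\sigma_H\ge7\kappa/16$. Starting from Lemma 3, apply Lemma 4 along the pairs $(\sigma_l,a(\sigma_l))$. Apply it once more to reach $(\kappa/2,\kappa/2)$, whose test function is $2F$.

We have $\sqrt{\sigma_l}-\sqrt{\sigma_{l+1}}\ge\sqrt\kappa/32$, and so $\sqrt{\sigma_{H+1-i}}\ge i\sqrt\kappa/32$ for $1\le i\le H+1$. The final size is at most

$$
\varepsilon^{-3}\prod_{l=0}^H\frac C{\sigma_l^2}
\le\varepsilon^{-3}\left(\frac{(C/\sqrt\kappa)^{H+1}}{(H+1)!}\right)^4
\le\varepsilon^{-3}e^{4C/\sqrt\kappa}.
$$

The claim follows from the definition of a witness, after enlarging $C$. ∎

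### B. Retaining the Overshoot

Define $b_F=(NS_\tau F-DF)/\dot F$. By Taylor's formula, the numerator equals $\Delta\ddot F$ plus an integral of $F'''(t+x)$ against a fixed bounded function of $x\in[0,\tau]$. The ratio $F'''(t+x)/\dot F(t)$ is $\kappa^2$ times a smooth function of $F(t)\in[0,1]$ and $e^{\kappa x}$. Consequently

$$
b_F(t)=-\Delta\kappa\tanh(\kappa t/2)+O(\kappa^2),\tag{12}
$$

and the remainder has derivative $O(\kappa^3e^{-\kappa|t|})$. In particular, $b_F$ is admissible and approaches its limits at $\pm\infty$ at the rate $e^{-\kappa|t|}$.

Set $Q_+=M_{b_F}S_\tau$ and $Q_-=S_\tau M_{\check b_F}$. By (10) and transposition,

$$
Q_+\tilde F=\tilde F,\qquad \ell\circ Q_-=\ell.\tag{13}
$$

Let $\theta=\kappa/100$ and $\|f\|_\pm=\|e^{\pm\theta|t|}f\|_2$.

**Lemma 6.** For all $k\ge1$,

$$
\|Q_+^kf\|_+\le Ce^{-c\kappa^2k}\|f\|_+,\qquad
\|Q_-^kf-\ell(f)\|_-\le C\kappa^{-1}e^{-c\kappa^2k}\|f\|_- .
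$$

*Proof:* Let $W=\cosh^{1/25}(\kappa t/2)$, which is comparable to $e^{2\theta|t|}$. Put $W_1=S_\tau W$ and $\beta=\beta_2+b_F$. Write $Q_+f=Ng$, where $\ddot g+\beta\dot g+\beta_1g=S_\tau f$. Integration by parts gives

$$
\int W\big(f^2-(Ng)^2\big)=\int\big(W_1\ddot g^2+\Gamma_1\dot g^2+\beta_1\Gamma_0g^2\big),
$$

where

$$
\begin{aligned}
\Gamma_1&=W_1\beta^2-(W_1\beta)'-2\beta_1W_1-\beta_3^2W=(2\beta_1\Delta+O(\kappa))W,\\
\Gamma_0&=\beta_1(W_1-W)-(W_1\beta)'+W_1''+\beta_3W'.
\end{aligned}
$$

Expand $W_1$ to second order. The terms in $W'$ with constant coefficients cancel, since $\beta_1\tau=\beta_2-\beta_3$. By (12),

$$
\begin{aligned}
\Gamma_0&=-(\Delta W'+b_FW)'+O(\kappa^3)W\\
&=\tfrac{49}{100}\Delta\kappa^2\Big(\operatorname{sech}^2\tfrac{\kappa t}2+\tfrac1{25}\tanh^2\tfrac{\kappa t}2\Big)W+O(\kappa^3)W\ \ge\ c\kappa^2W .
\end{aligned}
$$

Thus $\int Wf^2\ge(1+c\kappa^2)\int W(Q_+f)^2$, which proves the first estimate.

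The transpose of $Q_+$ is $S_\tau V_{\check b_F}$, and it obeys the same estimate in $\|\cdot\|_-$. Hence $y=N^{-1}Q_-^kf$ satisfies $\|\dot y\|_-\le Ce^{-c\kappa^2k}\|f\|_-$. Young's inequality gives $\|y-y(0)\|_-\le\theta^{-1}\|\dot y\|_-$. So $Q_-^kf=Ny$ lies within the asserted distance of a constant. The projection $f\mapsto\ell(f)1$ has norm at most $C$ in $\|\cdot\|_-$, so by (13) that constant may be taken to be $\ell(f)$. ∎

**Lemma 7.** Let $L=Z^2$. There is $R\in\mathcal P(m_R,x_R)$, with $m_R\le Z^3$ and $L$-periodic coefficients, that has an eigenvalue of modulus at least $1+e^{-Z}$ on the space

$$
\mathcal X=\{f\in L_{2,\mathrm{loc}}: f(t+L)=-f(t)\}.
$$

*Proof:* Give $\mathcal X$ the $L_2$ norm of $e^{\theta\operatorname{dist}(t,L\mathbb Z)}f$ over one period. Let $h$ be the $L$-periodic triangle wave that equals $t$ on $J_+=[-L/4,L/4]$ and $L/2-t$ on $J_-=[L/4,3L/4]$. Put

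$$
k=\lceil\kappa^{-3}\rceil,\qquad A=(M_{b_F\circ h}S_\tau)^k,\qquad t_*=L/2+\tau,\qquad \ell_*=\ell\circ S_{t_*}.
$$

Let $\Phi\in\mathcal X$ equal $1-2\tilde F$ on $[-L/2,L/2)$, and define $\Pi f=\ell_*(f)\Phi$. Obtain $P_h$ from $P_0$ by replacing each coefficient $b$ with $b\circ h$. All these coefficients are admissible. We shall take

$$
R=A^LB,\qquad B=S_{-t_*}P_h .
$$

Its length is at most $kL+Z\le Z^3$.

*Step 1: locality.* Call an error *negligible* if it is at most $e^{-\kappa L/8+o(\kappa L)}$ as $\varepsilon\to0$, in unweighted $L_2$ norms over a period. Factors $C^Z$ and powers of $L$ preserve this property. Passing to the norm of $\mathcal X$ costs at most $e^{\theta L/2}=e^{\kappa L/200}$.

For $J_0\in\{J_+,J_-\}$, let $J_0'$ be its $L/8$-neighborhood, and let $\varpi=e^{-p\operatorname{dist}(t,J_0)/2}$. If $|b-b'|\le Ce^{-\kappa L/8}$ on $J_0'$, the resolvent identity gives

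$$
\|\varpi^2(M_b-M_{b'})f\|_2\le Ce^{-\kappa L/8}\|\varpi f\|_2 .
$$

Consider a product of $O(Z)$ factors with shifts of total length $O(Z)$. By telescoping, such changes of coefficients have a negligible effect on its output in $J_0$. By the weighted bounds, so do the input values outside $J_0'$.

On $J_+$ we may therefore replace $A$ by $Q_+^k$, and $P_h$ by $P_0$. On $J_-$ we may replace $A$ by $S_{-t_*}Q_-^kS_{t_*}$, each of whose steps is $M_{b_F(L/2-\cdot)}S_\tau$.

The densities of $\ell$ and $\ell_*$ are negligible outside $J_+$ and $J_-$, respectively. Also, $\Phi-1$ is negligible on $J_-'$. Using (13) and the preservation of constants, we find that

$$
A\Phi-\Phi,\qquad \ell_*A-\ell_*,\qquad \ell_*(\Phi)-1,\qquad \ell_*(B\Phi)-1+2\ell(P_0\tilde F)\tag{14}
$$

are all negligible. Rescale $\Phi$ so that $\ell_*(\Phi)=1$. This preserves (14) and makes $\Pi$ a projection.

*Step 2: contraction.* The density of $\ell_*$ is at most $\kappa e^{-\kappa|t-t_*|}$. Hence $|\ell_*(f)|\le Ce^{-\theta L/2}\|f\|_{\mathcal X}$ and $\|\Pi\|_{\mathcal X}\le C\sqrt L$.

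On $J_+$, the weighted norm of $\Pi f$ is at most $C\sqrt Le^{-\theta L/4}\|f\|_{\mathcal X}$. That of $Af$ is at most $Ce^{-c/\kappa}\|f\|_{\mathcal X}$, by the first estimate of Lemma 6 applied to $f1_{[-L/2,L/2]}$.

On $[0,L]$, the weight is comparable to $e^{\theta L/2}e^{-\theta|t-t_*|}$. The second estimate of Lemma 6, applied to $S_{t_*}(f1_{[0,L]})$, thus bounds the weighted norm of $Af-\Pi f$ on $J_-$ by $C\kappa^{-1}e^{-c/\kappa}\|f\|_{\mathcal X}$. Altogether, $\|A-\Pi\|_{\mathcal X}\le1/2$.

Let $A_0=\Pi+(I-\Pi)A(I-\Pi)$. By (14), $\|A-A_0\|_{\mathcal X}\le e^{-\kappa L/9}$. Also $A_0^l=\Pi+(A_0-\Pi)^l$ for $l\ge1$, with $\|A_0-\Pi\|_{\mathcal X}\le2/3$. So all powers of $A_0$ have norm at most $C\sqrt L$. Expanding $A^L$ around $A_0^L$ gives

$$
\|A^L-\Pi\|_{\mathcal X}\le e^{-\kappa L/10}.
$$

*Step 3: the eigenvalue.* Since $\|B\|_{\mathcal X}\le C^Ze^{\kappa L/200}$, we have $\|R-\Pi B\|_{\mathcal X}\le e^{-\kappa L/11}$. By (14) and Lemma 5, the rank-one operator $\Pi B$ has the eigenvalue

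$$
\mu_0=\ell_*(B\Phi)\ge1+\tfrac32e^{-Z}.
$$

Its resolvent is $\zeta^{-1}\big(I+\Pi B/(\zeta-\mu_0)\big)$. On the circle $|\zeta-\mu_0|=e^{-Z}/2$, this has norm at most $e^{\kappa L/100}$. The circle therefore stays in the resolvent set along the segment from $\Pi B$ to $R$. Its Riesz projection keeps rank one, so $R$ has an eigenvalue inside. ∎

### C. Proof of Theorem 3

Let $Rf=\mu f$ as in Lemma 7, and obtain $R_v$ from $R$ by replacing each $M_b$ with $V_b$. The function $g=\partial N^{-1}f$ satisfies $R_vg=\mu g$. It is nonzero, because $\mathcal X$ contains no nonzero constants. Since $f$ lies in the range of $T$, we can write $g=\partial D^{-1}d_0$ with $d_0\in\mathcal X$.

Let $i_0=\lceil n/2\rceil$ and $l=\lfloor(n-i_0)/m_R\rfloor$. Give the $lm_R$ vehicles behind vehicle $i_0$ the coefficients of $R^l$, and keep all other HDVs nominal. Apply a disturbance $d$ at vehicle $i_0$ only.

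Consider any CAV input with $z\in L_2$, since otherwise there is nothing to prove. Then $v_1\in L_2$. On either road, a time shift of the velocity of vehicle $i_0+lm_R$ equals

$$
v=R_v^l\big(T^{i_0-1}v_1+\partial D^{-1}d\big).
$$

Let $\Theta$ be the Fourier projection onto $\{\omega:\cos\omega L\le0\}$. It is a spectral projection of $S_L$, so it commutes with $R_v$. Put $\mathcal G=R_v^l\,\Theta\,\partial D^{-1}$. Every retained frequency has $|\omega|\ge\pi/(2L)$, so (2) gives

$$
\Theta v=\mathcal G(d+e),\qquad e=\partial^{-1}NT^{i_0-2}\Theta v_1,\qquad \|e\|_2\le CLe^{-cn/L^2}\|v_1\|_2 .\tag{15}
$$

To bound $\|\mathcal G\|$ from below, test it on $\chi(\eta t)d_0(t)$, where $\chi\neq0$ is a Schwartz function with compactly supported Fourier transform. The frequencies of $d_0$ are odd multiples of $\pi/L$, so $\Theta$ fixes this test function for small $\eta$. The kernel of $R_v^l\partial D^{-1}$ decays exponentially. Hence the output is $\chi(\eta t)\mu^lg(t)$, up to a relative error that vanishes as $\eta\to0$. It follows that $\|\mathcal G\|\ge c_\varepsilon|\mu|^l$, where $c_\varepsilon>0$ does not depend on $l$.

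Choose a real, compactly supported $d$ with $\|d\|_2=1$ and $\|\mathcal Gd\|_2\ge\|\mathcal G\|/2$. After a shift by a multiple of $L$, it is supported in $t\ge0$. This choice does not depend on the controller.

If $\|e\|_2\ge1/4$, then (15) gives $\|v_1\|_2\ge cL^{-1}e^{cn/L^2}$. Otherwise,

$$
\|v\|_2\ge\tfrac14\|\mathcal G\|\ge\tfrac14c_\varepsilon(1+e^{-Z})^l .
$$

Since $L=Z^2$ and $m_R\le Z^3$, both cases give $\|z\|_2\ge\exp(ne^{-2Z})$ for all large $n$. The bound $Z\le e^{C/\sqrt\varepsilon}$ completes the proof. ∎
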